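# A SHORT PROOF THAT PRIMAL-DUAL AFFINE-SCALING ALGORITHMS CAN FAIL FOR SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muramatsu and Vanderbei analyzed four primal-dual affine-scaling directions on one $2\times 2$ semidefinite program. They showed that the long-step algorithm can converge to a non-optimal point with the HRVW/KSH/M direction, and also with the MT direction when primal and dual are interchanged. They also showed that the continuous AHO trajectory can end at a non-optimal point, while the long-step NT algorithm solves this problem from every interior feasible point. We give short, self-contained proofs of all four theorems with no additional hypotheses. The first two follow from a potential function, the third from a first integral, and the fourth from a determinant identity that avoids computing the NT scaling matrix. We also prove that on this problem, for any fixed step fraction in $(0,1)$, the first two algorithms fail from every interior feasible point outside one plane.

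## 1. INTRODUCTION

Let $C,A_1,\dots,A_m$ be real symmetric matrices, and write $M\bullet N=\operatorname{tr}(MN)$. A semidefinite programming (SDP) problem and its dual are

$$\text{minimize } C\bullet X\quad\text{subject to}\quad A_i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0,$$

$$\text{maximize } b^tu\quad\text{subject to}\quad Z+\sum_{i=1}^m u_iA_i=C,\quad Z\succeq0 .$$

A feasible pair with $XZ=0$ is optimal. A *primal-dual affine-scaling* direction at an interior feasible point solves

$$A_i\bullet\Delta X=0\ \ (i=1,\dots,m),\qquad \Delta Z+\sum_{i=1}^m\Delta u_iA_i=0, \tag{1}$$

together with a symmetrized linearization of $XZ=0$. Different symmetrizations give different directions.

Affine scaling began with Dikin's method for linear programming [3], and the primal-dual form considered here is due to Monteiro, Adler and Resende [8]. For SDP, de Klerk, Roos and Terlaky [2] obtained polynomial bounds using the NT direction and controlled step lengths. Long steps toward a curved boundary can behave much worse. Vanderbei [13] found non-optimal limits for a semi-infinite linear program, and Muramatsu [10] found them for the primal algorithm on a $2\times2$ SDP problem. Muramatsu and Vanderbei [11] then used Muramatsu's problem to separate four primal-dual directions.

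Our purpose is to simplify the proofs of their four theorems, of which we know no other proofs. All numbering and comparisons refer to the version of [11] dated March 4, 1998. For each direction we now give the definition, what we take from earlier work, and what becomes unnecessary.

**1.1. The HRVW/KSH/M Direction.** This direction [4, 5, 7] is defined by (1) and

$$\Delta X+\tfrac12\left(X\Delta ZZ^{-1}+Z^{-1}\Delta ZX\right)=-X. \tag{2}$$

Its failure is Theorem 1 of [11]. The proof there establishes four lemmas on a special region, bounds the sum of the step lengths, and shows by induction that the iterates stay in the region. We keep two of its ideas: $\det X$ contracts, and $\sqrt{\det X}$ controls the step length [11, Lemmas 3 and 4]. A single factorization gives both estimates on the whole interior. They combine into a potential function that never increases, so the algorithm fails whenever this function starts below its value at the optimum. No confinement argument is needed, and the constants improve.

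**1.2. The MT Direction.** Monteiro and Tsuchiya [9] linearize $X^{1/2}ZX^{1/2}=0$. As in [11], we always apply their construction with primal and dual interchanged. The equations are then (1) and

$$VZ^{1/2}+Z^{1/2}V=\Delta Z,\qquad VXZ^{1/2}+Z^{1/2}XV+Z^{1/2}\Delta XZ^{1/2}=-Z^{1/2}XZ^{1/2}, \tag{3}$$

with $V$ symmetric. On the example this direction equals the previous one, an observation that [11] credits to M. Shida. We read it off from the fact that $Z$ and $\Delta Z$ commute.

**1.3. The AHO Direction.** Put $M\circ N=(MN+NM)/2$. The direction of Alizadeh, Haeberly and Overton [1] is defined by (1) and

$$\Delta X\circ Z+X\circ\Delta Z=-X\circ Z. \tag{4}$$

Its trajectories therefore satisfy $X\circ Z=e^{-t}X_0\circ Z_0$. When $X_0\circ Z_0$ is positive definite, these curves are the well-known weighted paths; see Lu and Monteiro [6]. We use the same relation when $X_0\circ Z_0$ is indefinite. It yields a first integral, which replaces the logarithmic coordinates and the comparison of exit times in [11].

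**1.4. The NT Direction.** The direction of Nesterov and Todd [12] is defined by (1) and

$$\Delta X+D\Delta ZD=-X,\qquad\text{where } D\succ0,\quad DZD=X. \tag{5}$$

The convergence proof in [11] computes $D$ and the direction in radicals, and then identifies the limit through six lemmas. We compute neither, and we do not need to know beforehand that a limit exists. We show that if the duality gap did not tend to zero, then $\det X$ would grow geometrically while $X$ stayed bounded. The congruence that we use appears in the proof of [11, Lemma 14], and a contradiction from an increasing determinant appears in [11, Lemma 17].

**1.5. Notation and Organization.** Fix $\lambda\in(0,1)$. The *long-step algorithm* starts at an interior feasible point and repeats

$$(X^+,u^+,Z^+)=(X,u,Z)+\lambda\hat\alpha\,(\Delta X,\Delta u,\Delta Z),$$

$$\hat\alpha=\sup\{\alpha\mid X+\alpha\Delta X\succeq0,\ Z+\alpha\Delta Z\succeq0\}.$$

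The subscript $k$ marks the $k$th iterate. The *continuous trajectory* is the solution of $(\dot X,\dot u,\dot Z)=(\Delta X,\Delta u,\Delta Z)$, followed until it first leaves the feasible region.

Section 2 describes the example. Sections 3–6 treat the four directions in the order above, and Section 7 compares them.

## 2. THE SDP EXAMPLE

Let

$$J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad K=\begin{pmatrix}-1&0\\0&1\end{pmatrix}.$$

The problem of [10, 11] and its dual are

$$\text{minimize } I\bullet X\quad\text{subject to}\quad J\bullet X=2,\quad X\succeq0,$$

$$\text{maximize } 2u\quad\text{subject to}\quad Z+uJ=I,\quad Z\succeq0 .$$

All results below concern this pair. The equality constraints give

$$X=\begin{pmatrix}x&1\\1&y\end{pmatrix}=aI+J+wK,\qquad Z=I-uJ,\qquad\text{where } a=\frac{x+y}2,\quad w=\frac{y-x}2 .$$

The feasible region is thus

$$\mathcal F=\{(x,y,u)\mid x>0,\ y>0,\ xy\ge1,\ |u|\le1\},$$

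and we denote its interior by $\mathcal F^o$. On $\mathcal F$ we have $u\le1\le a$, and we put

$$r=\sqrt{\det X}=\sqrt{xy-1},\qquad c=\sqrt{a^2-1},\qquad\text{so that}\quad c^2=r^2+w^2. \tag{6}$$

The duality gap is $X\bullet Z=2(a-u)$. By (6), it vanishes only at $(x,y,u)=(1,1,1)$, which is the unique optimal solution. Likewise, a feasible sequence converges to this point exactly when $a-u\to0$.

The optimal matrices $I+J$ and $I-J$ are strictly complementary. Every feasible point is nondegenerate, since no nonzero multiple of $J$ annihilates $X$ and no nonzero diagonal matrix annihilates $Z$.

Finally, (1) says that $\Delta X$ is diagonal and $\Delta Z=-\Delta u\,J$. From $J^2=I$ and $JK=-KJ$ we get

$$X\circ J=I+aJ. \tag{7}$$

## 3. THE HRVW/KSH/M DIRECTION

Put $\gamma=\Delta u/(1-u^2)$. Then $\Delta ZZ^{-1}=Z^{-1}\Delta Z=-\gamma(uI+J)$, so (2) and (7) give

$$\Delta X=-X+\gamma\,(uX+I+aJ).$$

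The off-diagonal entry must vanish, so $\gamma=1/(a+u)$. With $t=\lambda\hat\alpha\gamma>0$, one iteration is

$$x^+=x+t(1-ax),\qquad y^+=y+t(1-ay),\qquad u^+=u+t(1-u^2). \tag{8}$$

In particular, $a^+=a-tc^2$ and $w^+=(1-ta)w$.

**Theorem 1.** *From any initial point in $\mathcal F^o$, the long-step HRVW/KSH/M iterates converge, and the potential*

$$\Psi=x+\frac2\lambda\sqrt{xy-1}$$

*never increases. Hence the limit is not optimal if $\Psi_0<1$. Moreover, if $2/3\le\eta<1$ and*

$$\sqrt{x_0y_0-1}\le\frac\lambda2\min(-u_0,\ 1-\eta-x_0), \tag{9}$$

*then every iterate lies in*

$$\mathcal G_\eta=\{(x,y,u)\in\mathcal F\mid x\le1-\eta,\ \ u\le0,\ \ 1<xy\le3/2,\ \ x+y\ge3\},$$

*and so the limit lies in the closure of $\mathcal G_\eta$.*

This contains [11, Theorem 1], whose hypothesis has the smaller right-hand side $\frac{\lambda}{2\sqrt2}\min(-u_0/2,\,1-\eta-x_0)$. To satisfy (9), take $0<x_0<1-\eta$, $-1<u_0<0$, and $y_0$ slightly larger than $1/x_0$.

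The proof needs one lemma.

**Lemma 2.** *At every point of $\mathcal F^o$,*

$$t=\frac{\lambda r}{ar+c},\qquad r^+\le\Big(1-\frac{\lambda^2}2\Big)r,\qquad tc\le\frac2\lambda\,(r-r^+).$$

*Proof.* After a step (8) with $s$ in place of $t$, the primal determinant is

$$\big((1-sa)x+s\big)\big((1-sa)y+s\big)-1=(1-sa)^2r^2-s^2c^2. \tag{10}$$

This factors as $(r-sar-sc)(r-sar+sc)$. Its first positive zero is $s=r/(ar+c)$, which is less than $1/2$ because $a>1$ and $c\ge r$. The dual boundary is reached later, at $s=1/(1+u)>1/2$. This proves the formula for $t$, and hence $tc\le\lambda r$.

At $s=t$ the first factor equals $(1-\lambda)r$, and the second is at most $(1+\lambda)r$. Thus $r^+\le\sqrt{1-\lambda^2}\,r\le(1-\lambda^2/2)r$, and so $tc\le\lambda r\le\frac2\lambda(r-r^+)$. □

*Proof of Theorem 1.* Since $a\ge1$, we have $1-ax\le a-x=w\le c$. By Lemma 2,

$$x^+-x\le tc\le\frac2\lambda(r-r^+),$$

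which says that $\Psi^+\le\Psi$. The quantities $\Psi$, $r$, $a$ and $-u$ are nonincreasing and bounded below. They therefore converge, and so does $(x,y,u)$. As $\Psi=1$ at the optimum, the limit is not optimal if $\Psi_0<1$.

Now assume (9). For all $k$ we have $x_k\le\Psi_0\le1-\eta\le1/3$, so $y_k>3$ and $c_k>1$. At each step, then,

$$u^+-u\le t\le tc\le\frac2\lambda(r-r^+).$$

Hence $u_k\le u_0+2r_0/\lambda\le0$. Finally, $0<r_k\le r_0\le1/6$ gives $1<x_ky_k\le3/2$. □

This completes the proof of the failure theorem. Since Lemma 2 holds on all of $\mathcal F^o$, it also lets us determine exactly which initial points fail. This further result is not in the version of [11] cited above.

**Theorem 3.** *The long-step HRVW/KSH/M iterates starting in $\mathcal F^o$ converge to the optimal solution if and only if $x_0=y_0$.*

*Proof.* Suppose $w_0\ne0$. Lemma 2 gives $0<ta<\lambda$, so

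$$w_k=w_0\prod_{j<k}(1-t_ja_j)\neq0 .$$

Put $\sigma=r/|w|$. Divide (10) at $s=t$ by $(w^+)^2=(1-ta)^2w^2$, which is at most $c^2$. This gives

$$(\sigma^+)^2\le\sigma^2-t^2 .$$

Thus $t_k\le\sigma_k$ and $\sum t_k^2<\infty$. Since $a_k\le a_0$, it follows that $t_ka_k\to0$, and therefore

$$\frac{\sigma_{k+1}}{\sigma_k}\le\frac{1-\lambda^2/2}{1-t_ka_k}\longrightarrow1-\frac{\lambda^2}2<1 .$$

By the ratio test $\sum\sigma_k<\infty$, so $\sum t_ka_k<\infty$. The product above then has a nonzero limit, whereas $w=0$ at the optimum.

Suppose instead that $w_0=0$. Then $w_k=0$ and $c_k=r_k\to0$, so $a_k\to1$ and $t_k=\lambda/(a_k+1)\to\lambda/2$. The sequence $u_k$ is increasing and convergent, so (8) forces $u_k\to1$. □

## 4. THE MT DIRECTION

Interchanging primal and dual means regarding the minimization of $J\bullet Z$ subject to $Z_{11}=Z_{22}=1$, $Z\succeq0$, as the standard-form problem. The region $\mathcal F$ and the linear conditions on $\Delta X$ and $\Delta Z$ do not change. The next result contains [11, Theorem 7].

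**Theorem 4.** *Theorems 1 and 3 also hold for the MT direction (3).*

*Proof.* As $Z^{1/2}\succ0$, the Lyapunov equation $VZ^{1/2}+Z^{1/2}V=\Delta Z$ has a unique solution. Since $\Delta Z=-\Delta u\,J$ commutes with $Z=I-uJ$, that solution is $V=\frac12\Delta ZZ^{-1/2}$. Substitute it in the second equation of (3), and multiply on both sides by $Z^{-1/2}$. The result is (2), so the two directions coincide. □

## 5. THE AHO DIRECTION

By (7),

$$X\circ Z=(a-u)I+(1-au)J+wK. \tag{11}$$

Equation (4) says that each of these three coefficients is $e^{-t}$ times its initial value along a trajectory. Solving for the derivatives gives

$$\dot a=\frac{1-a^2}{a+u},\qquad\dot u=\frac{1-u^2}{a+u},\qquad\dot w=-w. \tag{12}$$

This vector field is smooth near every feasible point with $w\neq0$, since $a>1$ there. Let

$$\mathcal H=\{(x,y,u)\in\mathcal F\mid u\le-1/2,\ \ y\ge16x\}.$$

The following is [11, Theorem 9]. The trajectory there is the same curve with time rescaled.

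**Theorem 5.** *Suppose that $(x_0,y_0,u_0)\in\mathcal H$ and*

$$x_0y_0-1<\log\frac{1-u_0}{3(1+u_0)},$$

*where the right-hand side is $+\infty$ if $u_0=-1$. Then the AHO trajectory ends in finite time at a point of $\mathcal H$. In particular, its endpoint is not optimal.*

The failure itself comes from a first integral.

**Lemma 6.** *Suppose that the initial point is feasible, with $w_0\ne0$, $u_0<0$ and*

$$\kappa:=\frac{(a_0^2-1)(1-u_0^2)}{w_0^2}<1 .$$

*Then the trajectory ends in finite time, and $u\le-\sqrt{1-\kappa}$ all along it.*

*Proof.* The ratio

$$\frac{(a^2-1)(1-u^2)}{w^2}=\frac{(a-u)^2-(1-au)^2}{w^2}$$

is constant by (11), so it equals $\kappa$. On $\mathcal F$ we have $a^2-1\ge w^2$, and hence $1-u^2\le\kappa$. By continuity, $u\le-\sqrt{1-\kappa}$.

Now $1\le a-u=e^{-t}(a_0-u_0)$ bounds the time spent in $\mathcal F$. During that time the point stays bounded and $w$ stays away from zero. The solution of (12) therefore exists until it leaves $\mathcal F$. □

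*Proof of Theorem 5.* On $\mathcal H$ we have $y^2\ge16xy\ge16$, so $a>2$ and $w\ge15y/32>\sqrt3$. Put $d=x_0y_0-1$. Since $e^d\ge1+d$, the hypothesis gives $1-u_0>3(1+d)(1+u_0)$, that is, $-u_0>(2+3d)/(4+3d)$. Therefore

$$\kappa=\Big(1+\frac d{w_0^2}\Big)(1-u_0^2)<\Big(1+\frac d3\Big)\frac{12(1+d)}{(4+3d)^2}=\frac{12+16d+4d^2}{16+24d+9d^2}\le\frac34 .$$

By Lemma 6, the trajectory ends in finite time and $u<-1/2$ throughout.

As $w>0$, the remaining condition $y\ge16x$ is equivalent to $a/w\le17/15$. It is never lost, because at every point of $\mathcal H$ equation (12) gives

$$\frac{d}{dt}\Big(\frac aw\Big)=\frac{1+au}{(a+u)w}<0 .\qquad\square$$

## 6. THE NT DIRECTION

In this section $t=\lambda\hat\alpha$. We prove [11, Theorem 11].

**Theorem 7.** *For every $\lambda\in(0,1)$ and every initial point in $\mathcal F^o$, the long-step NT iterates converge to the optimal solution.*

The only estimate on the direction that we need comes from the standard orthogonality of the scaled directions (see [2, 12]).

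**Lemma 8.** *We have $0\le\Delta u\le a-u$ and $a^+-u^+=(1-t)(a-u)$.*

*Proof.* Put

$$W=D^{-1/2}XD^{-1/2}=D^{1/2}ZD^{1/2},\qquad P=D^{-1/2}\Delta XD^{-1/2},\qquad Q=D^{1/2}\Delta ZD^{1/2}.$$

Then $P+Q=-W$ by (5), and $P\bullet Q=\Delta X\bullet\Delta Z=0$. Hence

$$2\Delta u=-X\bullet\Delta Z=-W\bullet Q=Q\bullet Q,$$

and this lies between $0$ and $W\bullet W=X\bullet Z=2(a-u)$. Also,

$$X^+\bullet Z^+=(W+tP)\bullet(W+tQ)=(1-t)\,W\bullet W .\qquad\square$$

*Proof of Theorem 7.* Put $p=\Delta u/(1-u)\ge0$ and $q=\Delta u/(1+u)\ge0$. Since $J$ has eigenvalues $\pm1$, the matrix $Z+s\Delta Z$ has eigenvalues

$$(1-u)(1-sp)\quad\text{and}\quad(1+u)(1+sq).$$

By (5), $D^{-1}(X+s\Delta X)D^{-1}=(1-s)Z-s\Delta Z$, and this matrix has eigenvalues

$$(1-u)(1-s+sp)\quad\text{and}\quad(1+u)(1-s-sq).$$

Consequently

$$t=\frac{\lambda}{\max(p,\,1+q)},\qquad\frac{\det X^+}{\det X}=(1-t+tp)(1-t-tq). \tag{13}$$

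By Lemma 8, $u_k$ is nondecreasing and $a_k-u_k$ is decreasing. So $a_k$ is bounded, and $q_k\le(a_0-u_0)/(1+u_0)$.

Suppose that $a_k-u_k\not\to0$. Then $t_k\to0$ by Lemma 8, and hence $t_k(1+q_k)\to0$. The first formula in (13) forces $t_kp_k=\lambda$ for all large $k$. The second then gives

$$\frac{\det X_{k+1}}{\det X_k}\longrightarrow1+\lambda>1 .$$

This is impossible, since $0<\det X_k\le a_k^2$ and $a_k$ is bounded. Thus $a_k-u_k\to0$, and the iterates converge to $(1,1,1)$. □

## 7. CONCLUDING REMARKS

On this example, the discrete algorithms differ in which boundary limits a very short step. For the HRVW/KSH/M and MT directions it is always the primal boundary, and each step shrinks $\det X$ by at least a fixed factor, however little the gap improves. For the NT direction, a sufficiently short step is limited by the dual boundary and multiplies $\det X$ by nearly $1+\lambda$. The step lengths therefore cannot tend to zero.

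For the AHO direction, (11) gives $\det(X\circ Z)=(\kappa-1)w^2$. Lemma 6 thus says that the trajectory fails whenever $u_0<0$ and $X_0\circ Z_0$ is indefinite.

The proof of Theorem 7 uses the special form of the example to bound $q_k$. Like the proof in [11], it does not establish convergence of the long-step NT algorithm for general SDP problems.
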